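# Closure Ordinals in Non-Deterministic Approximation Fixpoint Theory and Disjunctive Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-deterministic approximation fixpoint theory assigns to a disjunctive logic program a Kripke-Kleene state and a well-founded state, each obtained by iterating a monotonic operator. We determine how long these iterations can be. For ground programs with finite rules over $\kappa$ atoms, $\kappa$ infinite, the maximal length of either iteration is exactly $\delta(\kappa)$, the well-ordering number of the infinitary logic $L_{\kappa^+\omega}$. An acyclic program attains it. The deterministic constructions always stop before $\kappa^+$, whereas $\delta(\aleph_0)=\omega_1$, and $\delta(\kappa)>\kappa^+$ when $\kappa$ has uncountable cofinality. We also give a first-order program with eleven rules, whose only disjunction is one ground fact, on which both iterations take exactly $\omega_1$ steps and end in a non-Borel set of Herbrand interpretations. Both lower bounds persist for all more precise monotonic state operators that satisfy a one-step soundness condition. Finally, for $n\ge2$ atoms and no bound on the number of rules, the well-founded state takes between $2^n-1$ and $2^{n+1}$ steps in the worst case.

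## 1 Introduction

Many semantics of non-monotonic formalisms are built by starting from complete ignorance and applying an operator until nothing more is learned. Approximation fixpoint theory (AFT) [8] describes this process algebraically, using pairs of a lower and an upper bound. The number of steps needed, called the *closure ordinal*, is well understood in that setting. Every step changes the status of an atom, so a program with $\kappa$ atoms needs fewer than $\kappa^+$ steps. For a finite first-order normal program, the Kripke-Kleene and well-founded models are reached by the Church-Kleene ordinal $\omega_1^{CK}$, which is countable [5, 9, 14].

Heyninck, Arieli and Bogaerts [10] extended AFT to non-deterministic operators. They replace pairs by *states*, which consist of a set of lower bounds and a set of upper bounds. Their Theorems 3 and 5 show that the Kripke-Kleene state and the well-founded state exist and are obtained by iteration, but give no bound on its length. They leave the cost of computing these fixpoints, and the design of more precise variants, to further work.

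The goal of this paper is to find the best bound that can be added to those theorems. The algebraic theory of [10] covers arbitrary complete lattices, while its programs are finite and propositional. We apply its operators, unchanged, to ground programs of any cardinality. Our contributions are as follows.

1. For programs with finite rules over $\kappa\geq\aleph_0$ atoms, both constructions stop within $\delta(\kappa)$ steps (Theorem 1). This ordinal is known from model theory, where $\beth_{\delta(\kappa)}$ is the Hanf number of $L_{\kappa^+\omega}$.

2. Adding one ground fact $p\lor q$ to a first-order normal program with ten rules can raise both closure ordinals to $\omega_1$ and make the resulting set of interpretations non-Borel (Theorem 2).

3. For every infinite $\kappa$, an acyclic program attains $\delta(\kappa)$. With cycles allowed, a single atom can be derived arbitrarily late below $\delta(\kappa)$ (Theorem 3). Thus a program with $\aleph_1$ atoms may need more than $\omega_2$ steps to derive one of them.

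4. The lower bounds in items 2 and 3 cannot be avoided by adding precision, as long as the operator stays monotonic and sound in the sense of Definition 2. In particular, they hold for the well-founded semantics with disjunction [1] and for the Kripke-Kleene state of the ultimate approximation [11].

5. For arbitrary non-deterministic approximating operators on $\wp(\kappa)$, the counting bound $(2^\kappa)^+$ is optimal (Proposition 2). For programs of unrestricted size over $n$ atoms, the counting bound for the well-founded state is optimal up to a factor of about two (Theorem 4).

**Relation with previous work.** Long iterations of logic programs were constructed by Blair [5], and were related to ranks in graphs by Bagai, Bezem and van Emden [3]. There the vertices correspond to atoms. We also use ranks, but our vertices are sets of atoms. The model-theoretic tools are classical and are credited in Section 6.

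**Outline of this paper.** Section 2 fixes the background. Section 3 proves the upper bound. Section 4 shows how state operators simulate graphs, and Section 5 derives the lower bounds. Section 6 discusses related work, and Section 7 concludes.

## 2 Background and Preliminaries

We recall disjunctive programs (Section 2.1), state operators (Section 2.2), and the ordinal $\delta(\kappa)$ (Section 2.3). Throughout, $\kappa$ is an infinite cardinal.

### 2.1 Disjunctive Logic Programming

A *program* $\mathcal P$ over a set $\mathcal A$ of atoms is a set of rules $r$ of the form
$$\bigvee \mathrm{hd}(r)\leftarrow \bigwedge \mathrm{pos}(r)\wedge\bigwedge_{p\in \mathrm{neg}(r)}\neg p,$$
where $\mathrm{hd}(r)\ne\emptyset$, $\mathrm{pos}(r)$ and $\mathrm{neg}(r)$ are *finite* sets of atoms. So $|\mathcal A|\le\kappa$ implies $|\mathcal P|\le\kappa$. A first-order program stands for its Herbrand instantiation.

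A program is *negative* if every $\mathrm{pos}(r)$ is empty. It is *acyclic* if its atoms can be given levels in $\omega$ so that, in each rule, all head atoms have a higher level than all body atoms (cf. [2]).

Interpretations are the elements of $\mathcal L=\wp(\mathcal A)$, which carries the product topology. A set *hits* a family if it intersects each member of the family. The approximating operator of [10] is given by
$$
\begin{aligned}
HD(x,y)&=\{\mathrm{hd}(r)\mid r\in\mathcal P,\ \mathrm{pos}(r)\subseteq x,\ \mathrm{neg}(r)\cap y=\emptyset\},\\
\mathcal{IC}^l(x,y)&=\{z\subseteq\textstyle\bigcup HD(x,y)\mid z\text{ hits }HD(x,y)\},\\
\mathcal{IC}^u(x,y)&=\mathcal{IC}^l(y,x).
\end{aligned}
$$
It approximates the operator $IC(x)=\mathcal{IC}^l(x,x)$.

An interpretation $w$ is a model of the reduct $\mathcal P/y$ iff it hits $HD(w,y)$. Let $MM(y)$ be the set of minimal models of $\mathcal P/y$.

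The stable operator of [10] uses the minimal fixpoints of $\mathcal{IC}^l(\cdot,y)$. These are the members of $MM(y)$, also for infinite programs. Indeed, every fixpoint is a model. A minimal model $w$ is a fixpoint, because $w\cap\bigcup HD(w,y)$ is again a model. Finally, since heads are finite, the intersection of a chain of models is a model, so every model includes a minimal one.

### 2.2 States and State Operators

A *state* is a pair $(X,Y)$ of subsets of $\mathcal L$, with $X$ upwards closed and $Y$ downwards closed. It represents the convex set $X\cap Y$. We compare pairs by componentwise inclusion. In the order $\preceq^A_i$ of [10], a smaller state is a more precise one.

A *state operator* is a monotonic map $F$ from states to states. Its stages are
$$(X_0,Y_0)=(\mathcal L,\mathcal L),\qquad (X_{\alpha+1},Y_{\alpha+1})=F(X_\alpha,Y_\alpha),$$
with intersections at limit ordinals. The stages decrease. The *closure ordinal* $\|F\|$ is the first $\alpha$ at which a fixpoint is reached. We denote this fixpoint by $(X_\infty,Y_\infty)$ and write $Z_\alpha=X_\alpha\cap Y_\alpha$. By induction on the stages,
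$$(X,Y)\subseteq F(X,Y)\quad\text{implies}\quad (X,Y)\subseteq(X_\infty,Y_\infty).\tag{1}$$

**Definition 1.** With $\uparrow$ and $\downarrow$ denoting upwards and downwards closure, the *standard operators* of $\mathcal P$ are:
$$
\begin{aligned}
\mathcal K(X,Y)&=\Big(\bigcup_{x\in X,\,y\in Y}\mathcal{IC}^l(x,y){\uparrow},\ \bigcup_{x\in X,\,y\in Y}\mathcal{IC}^u(x,y){\downarrow}\Big),\\
\mathcal W(X,Y)&=\Big(\bigcup_{x\in X,\,y\in Y}MM(y){\uparrow},\ \bigcup_{x\in X,\,y\in Y}MM(x){\downarrow}\Big),\\
\Phi(X,Y)&=\Big(\bigcup_{y\in Y}MM(y){\uparrow},\ \bigcup_{x\in X,\ x\subseteq\bigcup Y}MM(x){\downarrow}\Big),\\
\mathcal U(X,Y)&=\Big(\bigcup_{x\in X\cap Y}IC(x){\uparrow},\ \bigcup_{x\in X\cap Y}IC(x){\downarrow}\Big).
\end{aligned}
$$

The limits of $\mathcal K$ and $\mathcal W$ are the *Kripke-Kleene state* and the *well-founded state*. The operator $\Phi$ is that of the well-founded semantics with disjunction [1], in the form given in [10, Section 5.3]. The operator $\mathcal U$ is induced by the ultimate approximation of [11] on consistent pairs.

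### 2.3 Ranks and the Well-Ordering Number

In a directed graph, every vertex has *rank* $\ge0$. A vertex has rank $\ge\alpha+1$ if it has a successor of rank $\ge\alpha$. For a limit $\lambda$, it has rank $\ge\lambda$ if it has rank $\geq\alpha$ for all $\alpha<\lambda$. A vertex that starts an infinite path has rank $\ge\alpha$ for every $\alpha$.

The logic $L_{\kappa^+\omega}$ extends first-order logic by conjunctions and disjunctions of at most $\kappa$ formulas. Fix a unary predicate $D$ and a binary predicate $<$. As in [16], $\delta(\kappa)$ is the least ordinal $\gamma$ with the following property:

> If a sentence of $L_{\kappa^+\omega}$ has a model in which $(D,<)$ is a well-order of type $\ge\gamma$, then it has a model in which $(D,<)$ is not a well-order.

We use these known facts about its value.

- $\delta(\aleph_0)=\omega_1$, a theorem of Morley and López-Escobar [13].
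- $\kappa^+\le\delta(\kappa)<(2^\kappa)^+$, and $\delta(\kappa)>\kappa^+$ if $\mathrm{cf}(\kappa)>\omega$. See [4] and [15, Chapter VII, §5].
- Every model of GCH has a cofinality-preserving forcing extension in which $\delta(\aleph_1)=\omega_3$. This is an instance of the main theorem of [16].

## 3 An Upper Bound

Counting interpretations shows that $\|F\|<(2^\kappa)^+$ for every state operator over $\kappa$ atoms. The standard operators admit a better bound because they have simple definitions.

Call a formula *existential* if it is built from $p\in v$, $p\notin v$, $X(v)$ and $Y(v)$ by existential quantification and by conjunctions and disjunctions of size at most $\kappa$, keeping the number of free variables finite. Here $p\in\mathcal A$, and variables range over $\mathcal L$.

**Lemma 1.** Let $|\mathcal A|\le\kappa$ and let $F$ be a standard operator. The two components of $F(X,Y)$ are defined by existential formulas $\psi_l(z)$ and $\psi_u(z)$.

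*Proof.* Say that $r$ is active in $(x,y)$ if $\mathrm{pos}(r)\subseteq x$ and $\mathrm{neg}(r)\cap y=\emptyset$. This condition and its negation are existential. Hence so are the following.

- "$z\subseteq w$": for every $p$, $p\notin z$ or $p\in w$.
- "$z\in\mathcal{IC}^l(x,y){\uparrow}$": every rule is inactive in $(x,y)$ or has a head atom in $z$.
- "$z\in\mathcal{IC}^l(x,y){\downarrow}$": every $p$ is outside $z$ or lies in the head of a rule active in $(x,y)$.
- "$z\in IC(x)$": the conjunction of the previous two conditions, for $y=x$.
- "$x\subseteq\bigcup Y$": for every $p$, $p\notin x$ or $\exists y\,(Y(y)\wedge p\in y)$.

It remains to express $w\in MM(y)$. For finite $Q\subseteq\mathcal P$ and $B\subseteq\mathcal A$, say that $(Q,B)$ *forces* $p$ if every model of $Q/\emptyset$ disjoint from $B$ contains $p$. There are at most $\kappa$ such pairs. We claim that a model $w$ of $\mathcal P/y$ is minimal iff every $p\in w$ is forced by some $(Q,B)$ such that
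$$B\cap w=\emptyset\quad\text{and}\quad \mathrm{neg}(r)\cap y=\emptyset\text{ for all }r\in Q.$$
If such a pair exists, every model of $\mathcal P/y$ included in $w$ contains $p$. Conversely, if $w$ is minimal and $p\in w$, then $\mathcal P/y\cup\{\neg q\mid q\notin w\}\cup\{\neg p\}$ is unsatisfiable, and propositional compactness provides $(Q,B)$.

So $w\in MM(y)$ is existential. The unions and closures in Definition 1 only add existential quantifiers. ∎

**Theorem 1.** Let $F$ be a standard operator of a program with at most $\kappa$ atoms. Then $X_\infty=\bigcap_{\alpha<\delta(\kappa)}X_\alpha$ and $Y_\infty=\bigcap_{\alpha<\delta(\kappa)}Y_\alpha$. In particular, $\|F\|\le\delta(\kappa)$.

*Proof.* Let $z\in X_\alpha$ for all $\alpha<\delta(\kappa)$. We show that $z\in X_\infty$. The argument for $Y$ is the same.

Consider a structure with two sorts, distinguished by unary predicates: the interpretations $\mathcal L$, and the ordinal $D=\delta(\kappa)$ with its order. Add a predicate "$p\in v$" for each atom $p$, a constant $c$ for $z$, and relations $\hat X(a,v)$ and $\hat Y(a,v)$ meaning $v\in X_a$ and $v\in Y_a$.

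For an existential formula $\psi$, let $\psi^b$ result from replacing $X(\cdot)$ and $Y(\cdot)$ by $\hat X(b,\cdot)$ and $\hat Y(b,\cdot)$. The structure satisfies the $L_{\kappa^+\omega}$-sentence stating:

1. $<$ linearly orders $D$.
2. $c$ is an interpretation containing exactly the atoms of $z$, and $\hat X(a,c)$ holds for all $a\in D$.
3. For all $b<a$ in $D$ and all interpretations $v$, $\hat X(a,v)$ implies $\psi_l^b(v)$, and $\hat Y(a,v)$ implies $\psi_u^b(v)$.

Item 3 holds because stage $a$ is included in stage $b+1$.

By the definition of $\delta(\kappa)$, this sentence has a model $\mathfrak N$ with a descending sequence $a_0>a_1>\cdots$ in $D$. For $v$ of the interpretation sort of $\mathfrak N$, put $[v]=\{p\mid\mathfrak N\models p\in v\}\in\mathcal L$. Let
$$X^*=\{[v]\mid \mathfrak N\models \hat X(a_n,v)\text{ for some }n\},\qquad Y^*=\{[v]\mid \mathfrak N\models\hat Y(a_n,v)\text{ for some }n\}.$$
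If $\mathfrak N\models\psi^{a_n}(v_1,\dots,v_k)$, then $\psi([v_1],\dots,[v_k])$ holds in $\mathcal L$ for $(X^*,Y^*)$. This follows by induction on the existential formula $\psi$, since it has no universal quantifier and $X,Y$ occur only positively.

The formulas $\psi_l,\psi_u$ extend $F$ monotonically to all pairs of subsets of $\mathcal L$, and (1) holds for this extension. Item 3, with $a=a_n$ and $b=a_{n+1}$, gives $(X^*,Y^*)\subseteq F(X^*,Y^*)$. Hence $z=[c]\in X^*\subseteq X_\infty$. ∎

Say that an atom $p$ is *derived at stage $\alpha$* if it belongs to all members of $X_\alpha$, that is, if $\mathcal A\setminus\{p\}\notin X_\alpha$. By Theorem 1, an atom that is ever derived is derived before $\delta(\kappa)$.

## 4 Simulating Graphs by State Operators

We first specify the operators to which the transfinite lower bounds apply (Section 4.1). We then give the simulation on which these bounds rest (Section 4.2).

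### 4.1 Admissible Operators

For a negative program, $HD(x,y)$ does not depend on $x$, and we write $HD(y)$. Then $MM(y)$ consists of the minimal sets hitting $HD(y)$. Therefore
$$MM(y)\subseteq\mathcal{IC}^l(x,y)=\mathcal{IC}^u(y,x)=IC(y)\quad\text{for all }x,y.\tag{2}$$

**Definition 2.** A state operator $F$ is *admissible* for a negative program $\mathcal P$ if:

- **(A1)** for every state $(X,Y)$ and every $z\in X\cap Y$, both components of $F(X,Y)$ include $MM(z)$;
- **(A2)** the limit of $F$ is at least as precise as the Kripke-Kleene state of $\mathcal P$.

Condition (A1) is one-step soundness: if the input approximates $z$, then the output approximates the minimal immediate consequences of $z$. No definability assumption is made on $F$.

**Lemma 2.** The four standard operators of a negative program are admissible. So is every state operator that satisfies (A2) and approximates $IC$ in the sense of [10], that is, satisfies $F(z{\uparrow},z{\downarrow})=(IC(z){\uparrow},IC(z){\downarrow})$ for all $z$.

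*Proof.* For (A1), take $x=y=z$ in Definition 1 and use (2). In the case of $\Phi$, note that $z\in Y$ implies $z\subseteq\bigcup Y$.

For (A2), let $(X,Y)$ be the limit of a standard operator $F$. It is a fixpoint, so if one component is empty then both are, and there is nothing to prove. Otherwise (2) gives $(X,Y)=F(X,Y)\subseteq\mathcal K(X,Y)$, and we apply (1) to $\mathcal K$.

The last claim follows from (2) and monotonicity, since $z\in X\cap Y$ implies $(z{\uparrow},z{\downarrow})\subseteq(X,Y)$. ∎

### 4.2 Networks and Their Programs

**Definition 3.** A *network* $\mathcal N$ has a set of *cells*. Some cells are grouped into disjoint *input pairs*, and the others form the set $\mathit{Out}$ of *outputs*. Every output has its own set of *tests*, and every test $d$ has a family $\Sigma_d$ of finite sets of cells.

Let $s$ be a set of cells.

- $s$ *passes* $d$ if it includes a member of $\Sigma_d$.
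- $T(s)$ is the set of outputs all of whose tests are passed by $s$.
- $s$ is *consistent* if it contains at most one cell of each input pair, and *complete* if it contains exactly one.

The *exact graph* of $\mathcal N$ has the complete sets as vertices, with $s\Rightarrow s'$ iff $s\cap \mathit{Out}=T(s')$. The *loose graph* has the consistent sets as vertices, with $s\to s'$ iff $s\cap \mathit{Out}\subseteq T(s')$.

Intuitively, the outputs in $s$ are promises about the next set $s'$, whose inputs are chosen afresh. The loose graph accounts for the extra interpretations that upwards and downwards closure add to a state.

**Definition 4.** The negative program $\mathcal P_{\mathcal N}$ has an atom $\bar c$ for each cell $c$ and an atom $d$ for each test. Its rules are:

- **(R1)** $\bar c\vee\bar c'\leftarrow$, for each input pair $\{c,c'\}$;
- **(R2)** $\bar q\leftarrow\neg d$, for each output $q$ and each test $d$ of $q$;
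- **(R3)** $d\leftarrow\bigwedge_{c\in\sigma}\neg\bar c$, for each test $d$ and each $\sigma\in\Sigma_d$.

We translate between interpretations and sets of cells by
$$\mathrm{cells}(z)=\{c\mid\bar c\notin z\},\qquad I(s,s')=\{\bar c\mid c\notin s\}\cup\{d\mid s'\text{ passes }d\},$$
and we write $I(s)=I(s,s)$. Note that $\mathrm{cells}(I(s))=s$.

**Proposition 1.** Let $F$ be admissible for $\mathcal P_{\mathcal N}$.

1. If $s$ has rank $\ge\alpha$ in the exact graph, then $I(s)\in Z_\alpha$.
2. If $z\in X_\infty$, then $\mathrm{cells}(z)$ starts an infinite path in the loose graph.

Consequently, if some $s$ has rank $\ge\alpha$ in the exact graph and starts no infinite loose path, then $Z_\alpha\ne Z_\infty$ and $\|F\|>\alpha$.

*Proof.* Item 1. Suppose $s\Rightarrow s''$, and let $s'$ be any set of cells. The family $HD(I(s',s''))$ consists of:

- the sets $\{\bar c,\bar c'\}$ for the input pairs;
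- the sets $\{\bar q\}$ for the outputs $q\notin T(s'')$, which are the outputs outside $s$;
- the sets $\{d\}$ for the tests passed by $s'$.

These sets are pairwise disjoint, and $I(s,s')$ consists of exactly one atom from each. Hence
$$I(s,s')\in MM(I(s',s'')).\tag{3}$$
We show by induction on $\alpha$ that $I(s,s')\in Z_\alpha$ whenever both $s$ and $s'$ have rank $\ge\alpha$. The zero and limit cases are immediate. If both have rank $\ge\alpha+1$, choose $s''$ of rank $\ge\alpha$ with $s\Rightarrow s''$. By the inductive hypothesis $I(s',s'')\in Z_\alpha$. By (3) and (A1), $I(s,s')\in Z_{\alpha+1}$.

Item 2. Let $(X,Y)$ be the Kripke-Kleene state. By (A2), it suffices to treat $z\in X$. Since $(X,Y)$ is a fixpoint of $\mathcal K$, there is a $y\in Y$ such that $z$ hits $HD(y)$, and there is a $z'\in X$ such that $y\subseteq\bigcup HD(z')$. Every member of $X$ hits the heads of (R1), so $\mathrm{cells}(z)$ and $\mathrm{cells}(z')$ are consistent.

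Let $q\in\mathrm{cells}(z)$ be an output and let $d$ be one of its tests. As $\bar q\notin z$, rule (R2) forces $d\in y$. Then $d\in\bigcup HD(z')$, so by (R3) the set $\mathrm{cells}(z')$ passes $d$. Thus $\mathrm{cells}(z)\to\mathrm{cells}(z')$. Repeating the argument from $z'$ yields an infinite path. ∎

## 5 Lower Bounds

We treat finite first-order programs (Section 5.1), programs of any infinite cardinality (Section 5.2), arbitrary approximating operators (Section 5.3), and finite propositional programs (Section 5.4).

### 5.1 A Single Disjunction

Let $\mathcal P^*$ be the following program. Its terms are built from $0$ and the successor function, written $N+1$.
$$
\begin{array}{ll}
\bar t(0)\vee\bar f(0)\leftarrow & \\[2pt]
\bar t(N+1)\leftarrow\neg t'(N) & t'(N)\leftarrow\neg\bar t(N)\\[2pt]
\bar f(N+1)\leftarrow\neg f'(N) & f'(N)\leftarrow\neg\bar f(N)\\[2pt]
\bar h(N)\leftarrow\neg h'(N) & h'(0)\leftarrow\neg\bar t(0)\\
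& h'(N+1)\leftarrow\neg\bar f(0)\wedge\neg\bar h(N)\\[2pt]
\bar w(K,N)\leftarrow\neg w'(K,N)\qquad & w'(K+1,N)\leftarrow\neg\bar w(K,N+1)\\
& w'(0,N)\leftarrow\neg\bar t(0)\wedge\neg\bar h(N)\wedge\neg\bar w(M,0)
\end{array}
$$

**Theorem 2.** Let $F$ be admissible for $\mathcal P^*$. Then $Z_\alpha\neq Z_\infty$ for every countable $\alpha$, and $Z_\infty$ is not Borel. All four standard operators of $\mathcal P^*$ have closure ordinal exactly $\omega_1$.

The idea is that repeated choices in the disjunctive fact produce a stream of bits, and the gaps in this stream encode a tree. The cells $t$ and $f$ announce the stream, and $h$ measures the current gap. The cells $w$ jump from a node to one of its children, counting the remaining and the elapsed steps.

*Proof.* The program is $\mathcal P_{\mathcal N}$ for a network with cells $t_n,f_n,h_n,w_{k,n}$ ($k,n\in\omega$), the single input pair $\{t_0,f_0\}$, and one test per output. Its map $T$ is as follows.

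| $T(s)$ contains | iff $s$ contains |
|---|---|
| $t_{n+1}$ | $t_n$ |
| $f_{n+1}$ | $f_n$ |
| $h_0$ | $t_0$ |
| $h_{n+1}$ | $f_0$ and $h_n$ |
| $w_{k+1,n}$ | $w_{k,n+1}$ |
| $w_{0,n}$ | $t_0$, $h_n$, and some $w_{m,0}$ |

*Encoding a tree.* A *parent function* is a map $\pi:\omega\setminus\{0\}\to\omega$ with $\pi(i)<i$. It defines a tree with edges from $\pi(i)$ to $i$. Put
$$g_0=0,\qquad g_1=1,\qquad g_{i+1}=2g_i-g_{\pi(i)}\quad(i\ge1).$$
This sequence is strictly increasing. Let $G$ be its range, and let $\nu(\tau)$ be the least $n\geq0$ with $\tau+n+1\in G$. Then
$$\nu(g_i)=g_i-g_{\pi(i)}-1\qquad(i\ge1).\tag{4}$$
For $\tau\in\omega$, define the complete set
$$b(\tau)=\{t_n\mid\tau+n\in G\}\cup\{f_n\mid\tau+n\notin G\}\cup\{h_{\nu(\tau)}\}.$$
For $i\ge1$ and $g_{\pi(i)}\le\tau<g_i$, let
$$s(i,\tau)=b(\tau)\cup\{w_{k,n}\},\qquad\text{where }k=g_i-\tau-1\text{ and }n=\tau-g_{\pi(i)}.$$
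Finally, let $s_\pi=s(1,0)=b(0)\cup\{w_{0,0}\}$.

*Claim 1. If node $1$ has rank $\ge\alpha$ in the tree, then $s_\pi$ has rank $\ge\alpha$ in the exact graph.*

By the first four rows of the table, the $t$-, $f$- and $h$-cells produced from $b(\tau+1)$ are exactly the outputs in $b(\tau)$. So only the $w$-cells need checking in the following two cases.

Suppose $\tau+1<g_i$. The $w$-cell of $s(i,\tau+1)$ has a positive second index, so it produces just the $w$-cell of $s(i,\tau)$. Hence $s(i,\tau)\Rightarrow s(i,\tau+1)$.

Suppose $\tau+1=g_i$ and $j$ is a child of $i$. Then $s(j,g_i)$ contains $t_0$, its only $h$-cell is $h_{\nu(g_i)}$, and its $w$-cell has second index $0$. So it produces just the $w$-cell $w_{0,\nu(g_i)}$. By (4), this is the $w$-cell of $s(i,\tau)$. Hence $s(i,\tau)\Rightarrow s(j,g_i)$.

Thus, for every child $j$ of $i$, there is a non-empty exact path from $s(i,\tau)$ to $s(j,g_i)$. By induction on $\alpha$, if $i\geq 1$ has rank $\ge\alpha$, then so does every $s(i,\tau)$.

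*Claim 2. If $s_\pi$ starts an infinite loose path, then node $1$ starts an infinite branch.*

Let $s_\pi=s_0\to s_1\to\cdots$. If $\tau\in G$, then $t_\tau\in s_0$, and so $t_0\in s_\tau$. Similarly, $f_0\in s_\tau$ if $\tau\notin G$. By consistency,
$$t_0\in s_\tau\iff\tau\in G,\qquad f_0\in s_\tau\iff\tau\notin G.$$
By induction on $n$, it follows that $h_n\in s_\tau$ implies $n=\nu(\tau)$.

Suppose that $w_{m,0}\in s_{g_i}$. Applying the fifth row $m$ times gives $w_{0,m}\in s_{g_i+m}$. Put $\tau=g_i+m+1$. By the last row, $s_\tau$ contains $t_0$, $h_m$ and some $w_{m',0}$. So $\tau=g_j$ for some $j>i$, and
$$\nu(g_j)=m=g_j-g_i-1.$$
By (4), $\pi(j)=i$. We have therefore found a child $j$ of $i$ with $w_{m',0}\in s_{g_j}$. Starting from $i=m=0$, the first step gives $j=1$, and repetition gives an infinite branch.

*The closure ordinal.* Let $\alpha$ be countable. The finite decreasing sequences of ordinals below $\alpha+\omega$ form a countably infinite tree without infinite branches, whose root has rank $\ge\alpha$. Number its nodes $1,2,\dots$, parents before children, and put $\pi(1)=0$. The two claims and Proposition 1 give $Z_\alpha\ne Z_\infty$. For the standard operators, Lemma 2 and Theorem 1 now give $\|F\|=\omega_1$.

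*The limit.* By the two claims and Proposition 1,
$$I(s_\pi)\in Z_\infty\iff\text{node }1\text{ starts an infinite branch}.$$
The map $\pi\mapsto I(s_\pi)$ is continuous. A non-empty subtree of $\omega^{<\omega}$ is turned into a parent function in a Borel way: number its nodes from $1$, following a fixed enumeration of $\omega^{<\omega}$ that lists prefixes first, and make any unused numbers children of $0$. So the set of ill-founded trees is Borel reducible to $Z_\infty$. That set is complete analytic, and hence not Borel [12, Theorem 27.1]. ∎

**Remark 1.** In disjunctive logic programming, a state is traditionally described by a set of clauses. The models of such a set form a closed subset of $\mathcal L$. Theorem 2 shows that the convex sets of [10] need not be describable in this way, or even by a propositional formula with countable conjunctions and disjunctions. On the other hand, a countable program has only countably many finite clauses, so the clauses true throughout $Z_\alpha$ stabilize at a countable stage. For uncountable $\kappa$, we will see that even an atom can be derived after stage $\kappa^+$.

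### 5.2 Programs of Any Infinite Cardinality

Let $|J|=\kappa$, and identify $2^J$ with $\wp(J)$. A *$G_\kappa$-graph* is a relation $E\subseteq2^J\times2^J$ that is an intersection of $\kappa$ open sets of the product topology. We first show that such graphs realize all ranks below $\delta(\kappa)$. The link between $\delta(\kappa)$ and definable well-founded relations goes back to [4], and we prove the form that we need.

**Lemma 3.** For every $\alpha<\delta(\kappa)$, there is a $G_\kappa$-graph without infinite paths that has a vertex of rank $\ge\alpha$.

*Proof.* Choose a sentence $\varphi$ of $L_{\kappa^+\omega}$ such that $(D,<)$ is a well-order in all its models, and has type $\ge\alpha$ in some model $\mathfrak M$. Replace functions and constants by relations, replace equality by an axiomatized congruence, and move negations to the atoms. The resulting sentence, still called $\varphi$, has at most $\kappa$ subformulas. None of its models has an infinite descending sequence in $D$.

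Take new constants $\Gamma_n=\kappa\times\{0,\dots,n\}$, and put $c_n=(0,n)$. Let $S_n$ be the set of sentences obtained by substituting constants from $\Gamma_n$ into subformulas of $\varphi$, into $D(v)$, or into $v<v'$. Call $H\subseteq S_n$ an *$n$-set* if the following hold.

- $H$ contains $\varphi$, the sentences $D(c_k)$ for $1\le k\le n$, and the sentences $c_{k+1}<c_k$ for $1\le k<n$.
- $H$ contains no atomic sentence together with its negation.
- $H$ contains all conjuncts of each of its conjunctions, and some disjunct of each of its disjunctions.
- $H$ contains all $\Gamma_n$-instances of each of its universal sentences, and some $\Gamma_n$-instance of each of its existential sentences.

Let $J$ be the disjoint union of $\omega$ and $\bigcup_nS_n$. The edges of $E$ are the pairs
$$(\{n\}\cup H,\ \{n+1\}\cup H'),$$
where $H$ is an $n$-set, $H'$ is an $(n+1)$-set, and $H\subseteq H'$.

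Being an edge is a conjunction of $\kappa$ requirements. They say that each vertex contains exactly one number, that the numbers are consecutive, that the sentences form an $n$-set if the number is $n$, and that sentences persist. Each can be written as a disjunction, possibly infinite, of conditions on single coordinates. Such a disjunction defines an open set, so $E$ is a $G_\kappa$-graph.

Suppose that there is an infinite path, and let $H$ be the union of its sets of sentences. On the universe $\bigcup_n\Gamma_n$, declare an atomic sentence true iff it lies in $H$. By induction on formulas, all sentences of $H$ are true. This gives a model of $\varphi$ with $c_1>c_2>\cdots$ in $D$, a contradiction.

For the rank, call a subset of $\mathfrak M$ *closed* if it contains a witness for every true existential subformula of $\varphi$ with parameters from that subset. Every subset of size $\le\kappa$ extends to a closed one of size $\le\kappa$. Call $\eta:\Gamma_n\to\mathfrak M$ *good* if its range is closed and $\eta(c_1)>\dots>\eta(c_n)$ lie in $D$. The sentences of $S_n$ true under a good $\eta$ form an $n$-set. Adding $n$ to it gives a vertex $u_\eta$.

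Good maps exist for $n=0$. Moreover, a good $\eta$ extends to a good $\eta'$ on $\Gamma_{n+1}$, where $\eta'(c_{n+1})$ is any prescribed element of $D$ below $\eta(c_n)$, or any element of $D$ if $n=0$. Indeed, the other $\kappa$ new constants can enumerate a suitable closed set. Then $(u_\eta,u_{\eta'})\in E$.

By induction on $\beta$, if $n\geq1$ and $\eta(c_n)$ has position at least $\beta$ in $(D,<)$, then $u_\eta$ has rank $\ge\beta$. So, for $n=0$, the vertex $u_\eta$ has a successor of rank $\ge\beta$ for each $\beta<\alpha$. It therefore has rank $\ge\alpha$. ∎

**Lemma 4.** There is a single $G_\kappa$-graph in which, for every $\alpha<\delta(\kappa)$, some vertex of rank $\ge\alpha$ starts no infinite path.

*Proof.* Let $\mathcal B$ be the set of basic open subsets of $2^\kappa\times2^\kappa$, so that $|\mathcal B|=\kappa$. The vertices are the pairs $(\gamma,u)$ with $\gamma\subseteq\kappa\times\mathcal B$ and $u\in2^\kappa$. Draw an edge from $(\gamma,u)$ to $(\gamma',u')$ iff $\gamma=\gamma'$ and, for every $i<\kappa$, there is a $B$ with $(i,B)\in\gamma$ and $(u,u')\in B$.

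This is a $G_\kappa$-graph. It is the disjoint union of its restrictions to the various $\gamma$, and every $G_\kappa$-graph is isomorphic to one of these. Now apply Lemma 3. ∎

We can now match the upper bound of Theorem 1.

**Theorem 3.** Let $\kappa$ be an infinite cardinal.

1. There is an acyclic negative program with $\kappa$ atoms, whose disjunctive rules are facts with two atoms, such that every admissible operator has $Z_\alpha\ne Z_\infty$ for all $\alpha<\delta(\kappa)$. Its four standard operators have closure ordinal exactly $\delta(\kappa)$.
2. For every $\alpha<\delta(\kappa)$, there are a negative program with $\kappa$ atoms and an atom $p$ such that, under every admissible operator, $Z_\infty\neq\emptyset$ and $p$ is derived eventually but not at stage $\alpha$.

*Proof.* Given a $G_\kappa$-graph $E=\bigcap_{i<\kappa}O_i$ on $2^J$, with each $O_i$ open, form the network with:

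- an input pair $\{a_{j,0},a_{j,1}\}$ for each $j\in J$;
- outputs $r_{j,b}$ for $j\in J$ and $b\in\{0,1\}$, each with one test, whose family is $\{\{a_{j,b}\}\}$;
- outputs $e_{n+1}$ for $n\in\omega$, each with one test, whose family is $\{\{e_n\}\}$;
- an output $e_0$ with tests $d_i$ for $i<\kappa$.

The family $\Sigma_{d_i}$ consists of the sets
$$\{a_{j,\sigma(j)}\mid j\in\operatorname{dom}\sigma\}\cup\{r_{j,\sigma'(j)}\mid j\in\operatorname{dom}\sigma'\},$$
where $\sigma,\sigma'$ are finite partial maps from $J$ to $\{0,1\}$ such that every pair $(u,u')$ extending $(\sigma,\sigma')$ lies in $O_i$.

The associated program has $\kappa$ atoms. It is acyclic: give level $0$ to $\bar a_{j,b}$, level $1$ to the test of $r_{j,b}$, level $2$ to $\bar r_{j,b}$, level $3$ to $d_i$, level $2n+4$ to $\bar e_n$, and level $2n+5$ to the test of $e_{n+1}$.

*Exact paths.* For $u,u'\in2^J$, let
$$s(u,u')=\{a_{j,u(j)},\,r_{j,u'(j)}\mid j\in J\}\cup\{e_n\mid n\in\omega\}.$$
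This set passes $d_i$ iff $(u,u')\in O_i$. Hence $(u',u'')\in E$ implies $s(u,u')\Rightarrow s(u',u'')$. By induction, if $u'$ has rank $\ge\alpha$ in $E$, then $s(u,u')$ has rank $\ge\alpha$ in the exact graph.

*Loose paths.* Let $s_0\to s_1\to\cdots$ be infinite, with every $e_n$ in $s_0$. Since $e_{n+1}\in s_k$ implies $e_n\in s_{k+1}$, every $s_k$ contains every $e_n$.

By consistency, choose $u_k\in2^J$ such that $a_{j,b}\in s_k$ implies $u_k(j)=b$. Then $r_{j,b}\in s_k$ implies $u_{k+1}(j)=b$. As $e_0\in s_k$, the set $s_{k+1}$ passes every $d_i$, and so $(u_{k+1},u_{k+2})\in E$. Thus $u_1,u_2,\dots$ is an infinite path in $E$. If $s_0=s(u,u)$, then $u_1=u$.

Item 1. Take $E$ from Lemma 4. For $\alpha<\delta(\kappa)$, choose $u$ of rank $\ge\alpha$ that starts no infinite path. Then $s(u,u)$ has rank $\ge\alpha$ in the exact graph and starts no infinite loose path. Proposition 1 gives $Z_\alpha\ne Z_\infty$. The last assertion follows from Lemma 2 and Theorem 1.

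Item 2. Take $E$ from Lemma 3, with a vertex $u$ of rank $\ge\alpha$. Replace the cells $e_n$ by a single output $e$. Its tests are the $d_i$ and one further test with family $\{\{e\}\}$. The two arguments about paths apply with $e$ in place of the $e_n$.

Hence no set containing $e$ starts an infinite loose path. By Proposition 1, $p=\bar e$ belongs to all members of $X_\infty$, whereas $I(s(u,u))\in Z_\alpha$ omits it. Finally, $s=s(u,u)\setminus\{e\}$ satisfies $s\Rightarrow s$, so $I(s)\in Z_\infty$. ∎

For comparison, the Kripke-Kleene model of an acyclic *normal* program is reached within $\omega$ steps [2].

**Corollary 1.** The largest closure ordinal of the Kripke-Kleene state, and of the well-founded state, over programs with $\aleph_1$ atoms is greater than $\omega_2$. If ZFC is consistent, it does not decide whether this ordinal is smaller than $\omega_3$.

*Proof.* By Theorems 1 and 3, the ordinal is $\delta(\aleph_1)$. By Section 2.3, it exceeds $\omega_2$, it is smaller than $\omega_3$ under GCH, and it can be forced to equal $\omega_3$. ∎

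### 5.3 Arbitrary Approximating Operators

Theorem 1 relies on the finiteness of rules. In the abstract theory, nothing better than counting is possible. This remains so under the two additional assumptions used in [10]: *symmetry*, meaning $\mathcal O_u(x,y)=\mathcal O_l(y,x)$, and *downward closedness*, meaning that the greatest lower bound of a descending chain of pre-fixpoints of $\mathcal O_l(\cdot,y)$ is a pre-fixpoint.

**Proposition 2.** For every $\alpha<(2^\kappa)^+$, there is a symmetric, downward closed non-deterministic approximating operator on $\wp(\kappa)$ whose Kripke-Kleene state and well-founded state both need more than $\alpha$ steps.

*Proof.* Choose distinct $u_\beta\in2^\kappa$ for $\beta\le\alpha$, and let $E=\{(u_\beta,u_{\beta'})\mid\beta'<\beta\}$. Use the network from item 1 of Theorem 3, but give $e_0$ a single test. Its family consists of the infinite sets $\{a_{j,u(j)},r_{j,u'(j)}\mid j\in\kappa\}$ for $(u,u')\in E$. We obtain negative rules over $\kappa$ atoms, with finite heads and possibly infinite bodies. Define $(\mathcal{IC}^l,\mathcal{IC}^u)$ as before.

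This operator is symmetric and has non-empty values. To check monotonicity, let $y'\subseteq y$, so that $HD(y)\subseteq HD(y')$. Each $z'\in IC(y')$ includes $z'\cap\bigcup HD(y)\in IC(y)$. Each $z\in IC(y)$ is included in $\bigcup HD(y')\in IC(y')$. These are the two conditions of $\preceq^A_i$-monotonicity.

The map $\mathcal{IC}^l(\cdot,y)$ is constant, so its minimal fixpoints form $MM(y)$. Its pre-fixpoints, that is, the sets including one of its values, are the sets hitting $HD(y)$. They are closed under intersections of chains because heads are finite.

Neither Section 4 nor the path arguments in Theorem 3 use the finiteness of bodies. So Proposition 1 applies to $s(u_\alpha,u_\alpha)$ and gives $\|\mathcal K\|,\|\mathcal W\|>\alpha$. ∎

### 5.4 Finite Propositional Programs

Over finitely many atoms, one rule can describe a whole interpretation. As a result, the well-founded construction can be made to discard one interpretation at a time.

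**Theorem 4.** Let $|\mathcal A|=n\ge2$. Every state operator has closure ordinal at most $2^{n+1}$. There is a program over $\mathcal A$, with at most $4^n$ rules, such that $\|\mathcal W\|=2^n-1$.

*Proof.* Every step before the fixpoint removes an interpretation from one of the two components. This gives the upper bound.

Fix $a\in\mathcal A$ and let $\ell=2^{n-1}$. List the subsets of $\mathcal A\setminus\{a\}$ as $v_1,\dots,v_\ell$ in order of non-decreasing size, and put $w_j=\mathcal A\setminus v_j$. In particular, $v_\ell=\mathcal A\setminus\{a\}$ and $w_\ell=\{a\}$. The sets
$$X(j)=\mathcal L\setminus\{v_1,\dots,v_j\},\qquad Y(j)=\mathcal L\setminus\{w_1,\dots,w_j\}$$
are upwards and downwards closed, respectively. Define
$$M(v_j)=w_j{\uparrow},\qquad M(w_j)=X(j).$$
Every $M(y)$ contains $\mathcal A$. Also, $y\subseteq y'$ implies $M(y)\subseteq M(y')$. This is clear if both are $v$'s or both are $w$'s. In the remaining case, all members of $M(y)$ contain $a$, and $M(y')$ contains all such sets.

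For every $y$ and every $z\notin M(y)$, take the rule
$$\bigvee(\mathcal A\setminus z)\leftarrow\bigwedge z\wedge\bigwedge_{p\notin y}\neg p.$$
It survives in the reduct by $y'$ iff $y'\subseteq y$, and then $z$ is its only countermodel. By the monotonicity of $M$, the models of $\mathcal P/y'$ are exactly the members of $M(y')$.

We claim that, for $0\le j\le\ell$ and $0\le k<\ell$,
$$\mathcal W(X(j),Y(k))=\big(X(k+1),\ Y(\min(j,\ell-1))\big).$$
In the first component, $w_{k+1}\in Y(k)$ contributes $X(k+1)$, and every other member of $Y(k)$ contributes a subset of it. In the second component, each $v_i$ with $i>j$ contributes $w_i{\downarrow}$. All the $w_i$ belong to $X(j)$. The set $MM(w_i)$ consists of $w_\ell$ and some subsets of $v_\ell$, and it contains $v_\ell$ for $i=\ell-1$. This proves the claim.

The stages therefore have indices
$$(0,0),\ (1,0),\ (1,1),\ (2,1),\ \dots,\ (\ell-1,\ell-1),\ (\ell,\ell-1).$$
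They are distinct, and the last is a fixpoint. It is reached after $2\ell-1=2^n-1$ steps. ∎

## 6 Related Work

The state semantics studied here are those of Heyninck, Arieli and Bogaerts [10], which build on the work of Alcântara, Damásio and Pereira [1]. Heyninck and Bogaerts [11] added ultimate approximations. We know of no earlier determination of the transfinite closure ordinals of these constructions. Vanbesien, Bogaerts and Denecker [17] also refine AFT beyond intervals, but use different approximation spaces, about which we make no claim.

The closest results in logic programming concern deterministic operators. Blair [5] showed that the downward closure ordinals of finite definite programs reach $\omega_1^{CK}$, and Bagai, Bezem and van Emden [3] obtained explicit examples below $\varepsilon_0$ from graphs. The Kripke-Kleene and well-founded models of finite normal programs obey the same countable bound [9, 14]. Theorem 2 shows that this bound does not survive a single disjunctive fact. Writing one rule per countermodel, as in Theorem 4, is a standard device (see, e.g., [6]).

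Our model-theoretic tools are not new. Deriving a bound from an ill-founded model is the classical use of the undefinability of well-order [4, 13], and Lemma 3 is a Hintikka-set construction. For $\kappa=\aleph_0$, Theorem 1 is in line with the known $\omega_1$ bound for monotone coanalytic inductions on Polish spaces [7]. What we add is that the state operators of disjunctive programs fall under these bounds and attain them, already for acyclic programs and for one small first-order program.

## 7 Summary, Conclusion, and Future Work

The table lists the worst-case closure ordinals. Its entries apply to both the Kripke-Kleene and the well-founded construction, except where indicated.

| Setting | Deterministic AFT | Non-deterministic AFT | Result |
|---|---|---|---|
| Programs over $n\geq2$ atoms, any size | at most $2n$ | between $2^n-1$ and $2^{n+1}$ (well-founded state) | Theorem 4 |
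| Finite first-order programs | at most $\omega_1^{CK}$ | exactly $\omega_1$ | Theorems 1, 2 |
| Acyclic programs over $\kappa$ atoms | at most $\omega$ | exactly $\delta(\kappa)$ | Theorems 1, 3 |
| All programs over $\kappa$ atoms | below $\kappa^+$ | exactly $\delta(\kappa)$ | Theorems 1, 3 |
| Approximating operators on $\wp(\kappa)$ | below $\kappa^+$ | unbounded below $(2^\kappa)^+$ | Proposition 2 |

Thus the constructibility theorems of [10] can be supplemented with the bound $\delta(\kappa)$ for programs, and with no smaller one. An iteration on states that is faster on the programs of Theorems 2 and 3 has to give up monotonicity, the soundness condition (A1), or the precision of the Kripke-Kleene state.

Two questions remain open. We have not determined which countable ordinals occur as closure ordinals of finite first-order programs. We also have no counterpart of the lower bound in Theorem 4 for the Kripke-Kleene state.
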